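\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\def\1{\boldsymbol{1}}
\def\0{\boldsymbol{0}}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Short Proofs of the Threshold Results for\\ Innovation Adoption on Multilayer Social Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the equilibrium analysis of the adoption-opinion model of Alutto, Xu, Dabbene, Ishii and Ravazzi, under their standing assumptions. We give a short proof of their main stability theorem: the adoption-free equilibrium is globally asymptotically stable if the reproduction number at the most favorable limiting opinions is below one. The proof rests on three inequalities between the maxima of the state variables on one compact set. We also reprove, by a monotone iteration, that a positive equilibrium exists if the reproduction number at the least favorable limiting opinions is above one. Their additional criterion for uniqueness and global stability of that equilibrium is false as stated, as a two-community example shows. In its place, we prove uniqueness under weak opinion feedback, and convergence from every state with adopters if the dismissal rates are also small.
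\end{abstract}

\section{Introduction}
An innovation passes between communities much as an infection does, but at rates that depend on what people think of it. For networked epidemics with fixed rates, it has been known since \cite{LY} that one dominant eigenvalue separates extinction from endemicity. When opinions move the rates, the matrix that carries this eigenvalue changes along each trajectory, and controlling its transient takes up much of the analysis.

Xu and Ishii \cite{XI} studied such a coupling for a Susceptible-Infected-Vigilant epidemic. Building on their work, Alutto \emph{et al.}~\cite{A} joined a Susceptible-Adopter-Dissatisfied system to Friedkin--Johnsen opinions \cite{FJ}. The theorem that they single out as a main result, \cite[Thm.~1]{A}, is a spectral condition for global stability of the adoption-free equilibrium (AFE). Its proof uses transient bounds on the opinions, a perturbed comparison matrix, a Perron vector, and a convolution estimate for an auxiliary error. Their second theorem, \cite[Thm.~2]{A}, obtains an adoption-diffused equilibrium (ADE) from Brouwer's theorem and states a criterion for its uniqueness and global stability. We know of no other proofs of these results. The conference version \cite{Aconf} refers to \cite{A} for its proofs, and the sequel \cite{MATE} treats a different model, whose AFE is never attractive.

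The present paper recalls the model (Section~\ref{sec:model}) and makes three contributions, none of which relies on a result of \cite{A}. First, we prove \cite[Thm.~1]{A} in full with no transient estimate (Section~\ref{sec:afe}). As in \cite{A}, we bound opinions, susceptibles and adopters in turn. We do so on the set of states that have an arbitrarily long past, where the bounds hold without error terms. That set is the classical global attractor \cite{Hale} (see also \cite{Leader} on uniformly attracting fixed points), and comparing extreme values is in the spirit of the fluctuation method \cite{HHG}. Second, we prove the existence statement \cite[Thm.~2(i)]{A} in full without Brouwer's theorem (Section~\ref{sec:ade}). The monotone iteration is standard for fixed rates \cite{HT}, and the closest version is that of Gatti and Como \cite{GC} for the network SIRS model. Our observation is that opinion feedback preserves its monotonicity. Third, we disprove the remaining statement, \cite[Thm.~2(ii)]{A}, and prove a substitute under different hypotheses, namely weak feedback and small dismissal rates (Section~\ref{sec:unique}).\medskip

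{\it Notation:} Products, quotients, absolute values, maxima and inequalities of vectors are entrywise, and $u<v$ means $u_i<v_i$ for every $i$. Thus $x(Wa)$ has entries $x_i(Wa)_i$. The vectors of ones and zeros are $\1$ and $\0$, and $\rho$ is the spectral radius. If $A$ is a nonnegative matrix with $\rho(A)<1$, then $(I-A)^{-1}=\sum_{k\ge0}A^k$ is nonnegative, so
\begin{equation}\label{eq:neumann}
u\le Au+h\quad\Longrightarrow\quad u\le (I-A)^{-1}h .
\end{equation}

\section{Model Description}\label{sec:model}
\subsection{Adoption and opinion dynamics}
There are $n$ communities. The vectors $s$, $a$ and $d=\1-s-a$ list their fractions of susceptible, adopting and dissatisfied individuals, and $x$ lists their opinions. With $^+$ marking the next time step, the model of \cite{A} is
\begin{subequations}\label{eq:model}
\begin{align}
s^+&=s-\beta xs(Wa)+\gamma xd-\theta(\1-x)s,\label{eq:s}\\
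a^+&=(\1-\delta)a+\beta xs(Wa),\label{eq:a}\\
x^+&=b+Px+\xi(Wa).\label{eq:x}
\end{align}
\end{subequations}
The rates are $\beta,\gamma,\theta\in(0,1)^n$ and $\delta\in(0,1]^n$. The nonnegative matrices $W$ and $\tilde W$ describe the physical and social layers. Moreover, $P:=\diag(\lambda)\tilde W$ and $b:=\alpha p$, where $\alpha,\lambda,\xi\ge\0$ sum to $\1$ and $p\in[0,1]^n$ is the predisposition.

In \cite{A} the predisposition is written $x(0)$ and also serves as the initial opinion. We fix $p$ and allow every initial opinion, which includes that case.

\subsection{Coupled adoption-opinion model}
Equations \eqref{eq:model} define a continuous map $z^+=T(z)$ on the compact set
$$\Omega:=\{z=(s,a,x)\in[0,1]^{3n}: s+a\le\1\}.$$
The standing hypotheses are those of \cite{A}.

\begin{assumption}\label{ass}
(i) $W$ and $\tilde W$ are row-stochastic, $W$ is irreducible, $\lambda>\0$, and in the graph of $\tilde W$ every node has a path to a node $j$ with $b_j>0$. (ii) $\gamma+\theta<\1$. (iii) $\beta+\theta<\1$.
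\end{assumption}

The following facts show that the objects in the theorems are well defined.

\begin{proposition}\label{prop:basic}
Under Assumption~\ref{ass}, $T(\Omega)\subseteq\Omega$ and $\rho(P)<1$. The affine map
$$X(a):=(I-P)^{-1}\big(b+\xi(Wa)\big)$$
is nondecreasing, and $x^*:=X(\0)$ and $x^\diamond:=X(\1)$ satisfy $\0<x^*\le x^\diamond\le\1$.
\end{proposition}
\begin{proof}
Each compartment passes at most its whole content to the others, and \eqref{eq:x} is a convex combination, so $T(\Omega)\subseteq\Omega$. Iterating $b+P\1\le\1$ gives $\sum_{k<n}P^kb+P^n\1\le\1$, and the sum over $k$ is positive by the path condition. Hence $P^n\1<\1$, so $\rho(P)<1$, $(I-P)^{-1}$ is nonnegative, and $x^*>\0$. Finally, $b+\xi\le(I-P)\1$ gives $x^\diamond\le\1$.
\end{proof}

\section{Equilibrium and Stability Analysis}
We treat first the equilibrium with $a=\0$ and then the ADEs, that is, the equilibria in $\Omega$ with $a\ne\0$. Set
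\begin{gather*}
\phi(x):=\gamma x+\theta(\1-x),\qquad \sigma(x):=\gamma x/\phi(x),\\
M(x):=I-\diag(\delta)+\diag\big(\beta x\sigma(x)\big)W .
\end{gather*}
The nonnegative matrix $M(x)$ is that of \cite{A}, where $\diag(\sigma(x))$ is written $I-\Psi(x)$. Its spectral radius is the reproduction number at opinion $x$. Equation \eqref{eq:s} can be written as
\begin{equation}\label{eq:g}
\begin{gathered}
s^+=g(s,x)-\gamma xa-\beta xs(Wa),\\
g(s,x):=(\1-\phi(x))s+\gamma x .
\end{gathered}
\end{equation}
On $[0,1]^{2n}$ we have $\0<\phi(x)<\1$, and $g$ is nondecreasing, since its partial derivatives are $\1-\phi(x)$ and $\gamma(\1-s)+\theta s$.

\subsection{Adoption-free equilibrium}\label{sec:afe}
The AFE is the fixed point $z^*:=(s^*,\0,x^*)$, where $s^*:=\sigma(x^*)$. The next statement is \cite[Thm.~1]{A}, with uniformity added.

\begin{theorem}\label{thm:afe}
Let Assumption~\ref{ass} hold and $\rho(M(x^\diamond))<1$. Then $z^*$ is globally asymptotically stable, and $T^t\to z^*$ uniformly on $\Omega$.
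\end{theorem}
\begin{proof}
The compact sets $T^t(\Omega)$ decrease to a compact set $K\ni z^*$. Each $z\in K$ has a preimage in $K$, because the sets $T^{-1}(z)\cap T^t(\Omega)$ are nonempty, compact and nested. So the maximum of a coordinate over $K$ is at most the maximum of its update over $K$.

Let $\bar s,\bar a,\bar x$ be the maxima of $s,a,x$ over $K$. Equations \eqref{eq:x}, \eqref{eq:g} and \eqref{eq:a}, each followed by \eqref{eq:neumann}, give in turn
\begin{alignat*}{2}
\bar x&\le b+P\bar x+\xi, &\qquad\text{so}\quad \bar x&\le x^\diamond;\\
\bar s&\le(\1-\phi(x^\diamond))\bar s+\gamma x^\diamond, &\text{so}\quad \bar s&\le\sigma(x^\diamond);\\
\bar a&\le M(x^\diamond)\bar a, &\text{so}\quad \bar a&=\0.
\end{alignat*}
On $K$ we therefore have $x^+-x^*=P(x-x^*)$. Thus $e:=\max_K|x-x^*|$ satisfies $e\le Pe$, and $e=\0$. Then $s^+-s^*=(\1-\phi(x^*))(s-s^*)$ on $K$, and the same argument gives $s=s^*$. Hence $K=\{z^*\}$.

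By compactness, any open neighborhood $U$ of $z^*$ contains $T^t(\Omega)$ for all $t$ from some $N$ on. This is uniform convergence. By continuity, trajectories that start close enough to $z^*$ also stay in $U$ during the first $N$ steps. This is Lyapunov stability.
\end{proof}

\begin{remark}
Lyapunov stability, which in \cite{A} comes from a separate Jacobian computation, is obtained here together with convergence. The only matrix fact in the proof is \eqref{eq:neumann}. Neither the irreducibility of $W$ nor Assumption~\ref{ass}(ii)--(iii) is used.
\end{remark}

\subsection{Adoption-diffused equilibrium}\label{sec:ade}
By \eqref{eq:model} and \eqref{eq:g}, a state is an equilibrium exactly when
\begin{equation}\label{eq:equil}
\begin{gathered}
x=X(a),\qquad \delta a=\beta xs(Wa),\\
\phi(x)s=\gamma x(\1-a)-\delta a .
\end{gathered}
\end{equation}
Introduce on $(0,1]^n$ the positive, decreasing functions
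$$c(x):=\1+\frac{\delta}{\gamma x},\quad
q(x):=\frac{\delta}{\beta x\sigma(x)}=\frac\delta\beta\Big(\frac{\1}{x}+\frac\theta\gamma\,\frac{\1-x}{x^2}\Big).$$
The last equation in \eqref{eq:equil} reads $s=\sigma(x)(\1-c(x)a)$. The second then becomes $q(x)a=(\1-c(x)a)(Wa)$, that is,
\begin{equation}\label{eq:H}
a=H(a):=\frac{Wa}{q(X(a))+c(X(a))(Wa)} .
\end{equation}
A fixed point of $H$ in $[0,1]^n$ has $c(x)a\le\1$, so the corresponding $s$ lies between $\0$ and $\1-a$. The equilibria in $\Omega$ thus correspond one-to-one to these fixed points.

The map $H$ is continuous and sends $[0,1]^n$ into itself. It is also \emph{nondecreasing}: the quotient in \eqref{eq:H} increases with $Wa$ and decreases with $q$ and $c$, while $X$ is nondecreasing. This gives \cite[Thm.~2(i)]{A}.

\begin{theorem}\label{thm:ade}
Let Assumption~\ref{ass} hold and $\rho(M(x^*))>1$. If $u\in(0,1]^n$ and $H(u)\le u$, then the iterates $H^k(u)$ decrease to a positive fixed point of $H$. This point dominates every $\ell$ with $\0\le\ell\le u$ and $H(\ell)\ge\ell$.

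In particular, $u=\1$ yields an ADE $z^\dag=(s^\dag,a^\dag,x^\dag)$ with $a^\dag>\0$, and every equilibrium has $a\le a^\dag$.
\end{theorem}
\begin{proof}
By monotonicity, the iterates decrease and stay above every such $\ell$. By continuity, their limit is a fixed point. It remains to find a positive $\ell$. The matrix $M(x^*)$ is nonnegative and irreducible, so the Perron--Frobenius theorem gives $v>\0$ with $M(x^*)v=\rho(M(x^*))v>v$. This means
\begin{equation}\label{eq:v}
\beta x^*\sigma(x^*)(Wv)>\delta v .
\end{equation}
Hence $H(\varepsilon v)/\varepsilon\to (Wv)/q(x^*)>v$ as $\varepsilon\downarrow0$, and $\ell=\varepsilon v$ works for small $\varepsilon>0$.
\end{proof}

\subsection{Uniqueness and stability of the diffused equilibrium}\label{sec:unique}
The proofs of the two threshold results are now complete, and we turn to \cite[Thm.~2(ii)]{A}. Let $m_i$ be the minimum of $\phi_i$ on $[x_i^*,x_i^\diamond]$. With subscripts $\min$ and $\max$ denoting extreme entries, and for $\lambda_{\max}<1$, put
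$$C_i:=\frac{\beta_i}{\delta_i}\Big[1+\frac{\gamma_i+\delta_i}{m_i}+\frac{\gamma_i(1+\theta_i)}{m_i^2}\,\frac{\xi_{\max}}{1-\lambda_{\max}}\Big].$$
The assertion in \cite{A} is that the ADE is unique and globally asymptotically stable whenever
\begin{equation}\label{eq:claimed}
\rho(M(x^*))>1\quad\text{and}\quad\frac{\delta_{\min}}{\delta_{\max}}\max_iC_i\le1 .
\end{equation}
The contraction estimate given there calls for the reciprocal ratio $\delta_{\max}/\delta_{\min}$. We show that the assertion is false as printed, and that it becomes vacuous if the ratio is inverted or dropped.

\begin{proposition}\label{prop:false}
(i) There is a system with $n=2$ that satisfies Assumption~\ref{ass} and \eqref{eq:claimed} and has two distinct ADEs with $a>\0$.

(ii) Under Assumption~\ref{ass}, $\max_iC_i\le1$ implies $\rho(M(x^*))<1$.
\end{proposition}
\begin{proof}
(i) Take $\tilde W=I$, $p=\1$, $\lambda=\frac12\1$, $\gamma=\theta=\frac14\1$, and
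\begin{gather*}
W=\begin{bmatrix}0.99&0.01\\0.01&0.99\end{bmatrix},\qquad \xi=(0,\,0.45),\\
\beta=(0.5,\,0.01),\qquad\delta=(0.25,\,0.001).
\end{gather*}
Assumption~\ref{ass} holds, $\phi\equiv\frac14\1$ and $\sigma(x)=x$. With $y:=(Wa)_2$, we have $X(a)=(1,x_2)$, where $x_2=0.1+0.9y$. Thus $\rho(M(x^*))\ge M_{11}(x^*)=1.245$. Also $C_1=15$, $C_2=65.04$ and $\delta_{\min}/\delta_{\max}=0.004$, so \eqref{eq:claimed} holds. For $y>0$, \eqref{eq:H} gives
$$\frac1{H_2(a)}=1+\frac{0.004}{x_2}+\frac1{10\,x_2^2\,y}.$$

At $u=(1,\,0.1)$ we have $y=0.109$ and $x_2<0.2$, so $H_2(u)<10x_2^2y<0.1$. Hence $H(u)\le u$, and Theorem~\ref{thm:ade} gives a positive ADE with $a_2\le0.1$.

At $\ell=(0,\,0.5)$ we have $y=0.495$ and $x_2>0.5$, so $1/H_2(\ell)<1+0.008+0.81<2$. Hence $H(\ell)\ge\ell$, and Theorem~\ref{thm:ade} gives $a_2^\dag\ge0.5$. The two ADEs are distinct.

(ii) The bracket in $C_i$ exceeds one, so $\beta<\delta$. Therefore $M(x^*)\1\le\1-\delta+\beta<\1$.
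\end{proof}

In the example, community~1 sustains adoption by itself, while opinion feedback allows community~2 both a low and a high equilibrium level. Limiting the feedback restores uniqueness. Part (i) below adapts the sublinearity argument of \cite{Kras} (cf.\ \cite{HT,GC}), and part (ii) uses the usual comparison with monotone trajectories \cite{Smith}.

\begin{theorem}\label{thm:unique}
Let Assumption~\ref{ass} hold and $\rho(M(x^*))>1$, and let $z^\dag$ be as in Theorem~\ref{thm:ade}.
\begin{itemize}
\item[(i)] If $Wa^\dag>q(x^*)-q(x^\dag)$, then $z^\dag$ is the only ADE.
\item[(ii)] If $z^\dag$ is the only ADE and $\delta<\theta(\1-x^\diamond)$, then $z^\dag$ is Lyapunov stable and attracts every state in $\Omega$ with $a\ne\0$.
\end{itemize}
\end{theorem}
\begin{proof}
(i) Suppose that $a\notin\{\0,a^\dag\}$ is fixed by $H$. Since $a_i=0$ forces $(Wa)_i=0$, irreducibility gives $a>\0$. Thus $\tau:=\min_ia_i/a_i^\dag$ lies in $(0,1)$. Put $x:=X(\tau a^\dag)=(1-\tau)x^*+\tau x^\dag$. Each $q_i$ is convex on $(0,1]$, and $x\ge\tau x^\dag$, so
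\begin{align*}
q(x)&\le q(x^\dag)+(1-\tau)\big(q(x^*)-q(x^\dag)\big),\\
\tau c(x)&\le c(x^\dag)-(1-\tau)\1 .
\end{align*}
With the hypothesis, these give
$$q(x)+\tau c(x)(Wa^\dag)<q(x^\dag)+c(x^\dag)(Wa^\dag),$$
that is, $H(\tau a^\dag)>\tau a^\dag$. Then $a=H(a)\ge H(\tau a^\dag)>\tau a^\dag$, contrary to the definition of $\tau$.

(ii) Use the coordinates $(a,r,x)$ with $r:=s+a$, in which
\begin{align*}
a^+&=(\1-\delta)a+\beta x(r-a)(Wa),\\
r^+&=g(r,x)+\big(\theta(\1-x)-\delta\big)a .
\end{align*}
Let $w:=(I-P)^{-1}\1>\0$ and set
$$\check x:=x^*-\eta w,\quad \hat x:=x^\diamond+\eta w,\quad \check r:=\sigma(\check x)-\eta\1 .$$
By the hypothesis and \eqref{eq:v}, we can fix $\eta>0$ so small that
\begin{equation}\label{eq:eta}
\check x,\check r>\0,\quad\delta<\theta(\1-\hat x),\quad\beta\check x\check r(Wv)>\delta v .
\end{equation}

Consider the convex set $\Omega':=\{z\in\Omega:\check x\le x\le\hat x\}$. On $\Omega$ we have $x^+-x^*\ge P(x-x^*)$ and $x^+-x^\diamond\le P(x-x^\diamond)$. Since $Pw\le w$ and $P^t\to0$, the set $\Omega'$ is forward invariant and every trajectory enters it. On $\Omega'$ the Jacobian of $T$ in the new coordinates is nonnegative. Indeed, $\partial r_i^+/\partial a_i>0$ by \eqref{eq:eta}, and $\partial a_i^+/\partial a_i\ge1-\delta_i-\beta_i>0$ by $\delta<\theta$ and Assumption~\ref{ass}(iii). The other entries are nonnegative because $r\ge a$ and $g$ is nondecreasing. So $T$ preserves the entrywise order on $\Omega'$.

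For small $\varepsilon>0$, the state $\check z:=(\varepsilon v,\check r,\check x)$ lies in $\Omega'$. It satisfies $T(\check z)\ge\check z$, by \eqref{eq:eta} and $g(\check r,\check x)\ge\check r$. The greatest element $\hat z:=(\1,\1,\hat x)$ of $\Omega'$ satisfies $T(\hat z)\le\hat z$. The trajectories of $\check z$ and $\hat z$ are therefore monotone and converge to equilibria with $a\ge\varepsilon v$, hence to $z^\dag$. It follows that $T^t\to z^\dag$ uniformly on $U_\varepsilon:=\{z\in\Omega':z\ge\check z\}$.

Now take a trajectory that starts with $a\ne\0$. In $\Omega'$ we have $r^+\ge g(r,\check x)$, and the iterates of $g(\cdot,\check x)$ tend to $\sigma(\check x)$, so eventually $r>\check r$. Positive entries of $a$ always stay positive, since $\delta<\1$. Once $r,x>\0$, a zero entry $a_i$ with $(Wa)_i>0$ becomes positive at the next step. By irreducibility, eventually $a>\0$. The trajectory thus enters $U_\varepsilon$ for some small $\varepsilon$ and converges to $z^\dag$.

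Applied to the constant trajectory, this argument gives $r^\dag>\check r$. As $a^\dag>\0$ and $\check x<x^\dag<\hat x$, the set $U_\varepsilon$ is a neighborhood of $z^\dag$ in $\Omega$ for small $\varepsilon$. Stability follows from uniform convergence, as in Theorem~\ref{thm:afe}.
\end{proof}

\begin{remark}
States with $a=\0$ must be excluded in (ii), since they form an invariant set. The hypotheses of both parts can be met on any admissible pair of layers. Take $\xi=\0$, $\alpha=\lambda=p=\beta=\frac12\1$, $\gamma=\theta=\frac14\1$ and $\delta=\frac1{10}\1$, so that $x^*=x^\dag=x^\diamond=\frac12\1$ and $\rho(M(x^*))=1.025$. They also hold for nearby parameters with $\xi>\0$: the strict inequality $H(\varepsilon v)>\varepsilon v$ persists and keeps $a^\dag\ge\varepsilon v$, while $x^\diamond-x^*$ stays small.
\end{remark}

\section{Conclusion}
Under Assumption~\ref{ass}, global stability of the AFE for $\rho(M(x^\diamond))<1$ reduces to three inequalities on the global attractor. Existence of an ADE for $\rho(M(x^*))>1$ reduces to the monotonicity of one explicit map. The same map shows that \eqref{eq:claimed} does not imply uniqueness. This matters for the control design of \cite{A}, which imposes \eqref{eq:claimed} to single out its target equilibrium. Theorem~\ref{thm:unique} gives valid conditions for that purpose. We have not determined whether its restriction on $\delta$ can be removed. The analogous question for the network SIRS model with fixed rates is posed as a conjecture in \cite{GC}.

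\end{document}
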